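\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\spl}{spl}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\textnormal{\textsc{Correlation Clustering}}}
\newcommand{\CCVS}{\textnormal{\textsc{CCVS}}}
\newcommand{\PCCVS}{\textnormal{\textsc{Priced CCVS}}}
\newcommand{\problembox}[3]{\medskip\noindent\fbox{\parbox{0.96\linewidth}{%
\textsc{#1}\\[2pt]\textbf{Input:} #2\\\textbf{Problem:} #3}}\medskip}

\title{The Price of Missing Information in Correlation Clustering,\\ with and without Vertex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

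\begin{document}
\maketitle

\begin{abstract}
\textsc{Correlation Clustering with Permissive Vertex Splitting} has a constant-factor approximation if the relation of every vertex pair is known, and no $n^{1-\varepsilon}$-approximation in general unless $\mathsf{P}=\mathsf{NP}$. We determine what happens in between. Let $\alpha$ be the size of a largest vertex set in which no pair is known. We give an $O(\log 2\alpha)$-approximation running in time $n^{O(\alpha)}$, and show that this ratio is optimal up to a constant factor for every sufficiently large fixed $\alpha$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We then allow weighted edges that may be violated, and an arbitrary uniform price per split. The role of $\alpha$ is taken by its Motzkin--Straus analogue $\beta$, which equals $\alpha$ for unit weights. We give a polynomial-time $O(\beta\log 2\beta)$-approximation. This is a constant for complete unit-weight inputs at every price, and no polynomial-time algorithm achieves $\beta^{1-\varepsilon}$ unless $\mathsf{P}=\mathsf{NP}$. If splitting is forbidden, we obtain a polynomial-time $O(\log 2\beta)$-approximation for classical weighted \CC. Up to constant factors, this one bound contains the known guarantees for complete graphs, for asymmetric classification errors, and for general graphs. All our algorithms are randomized, and their ratios hold in expectation.
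\end{abstract}

\section{Introduction}

In \CC{} we are told that some pairs of objects are similar (\emph{blue} edges) and that others are dissimilar (\emph{red} edges). We look for a partition of the objects that contradicts as little of this information as possible. How well this can be done depends on how much we are told. If every pair is an edge of unit weight, constant-factor approximations have been known since the work of Bansal, Blum, and Chawla~\cite{bbc}; see~\cite{cao,gs} for recent ratios. If pairs may be missing, the problem is equivalent to \textsc{Multicut}, and the standard guarantee is $O(\log n)$~\cite{cgw,defi}.

Some intermediate settings are understood. Complete multipartite graphs admit constant ratios~\cite{cmsy}. Jafarov, Kalhan, Makarychev, and Makarychev~\cite{jkmm} obtain the ratio $3+2\ln(1/a)$ when every pair is known, blue weights lie in $[a,1]$, and red weights are at least~$a$. Both results prescribe exactly which pairs are known.

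The effect of missing information is much stronger when clusters may overlap. Following the vertex-splitting model of Abu-Khzam et al.~\cite{abu}, Bentert, Crane, Drange, Reidl, and Sullivan~\cite{bcdrs} introduced \emph{permissive} splits, under which each edge has to be respected by only one pair of copies of its endpoints. We write \CCVS{} for their problem of clustering a graph with as few permissive splits as possible. They found a $7$-approximation for complete inputs, and proved that it is \textsf{NP}-hard to approximate the general problem within $n^{1-\varepsilon}$. Their motivation was that similarity data is rarely complete, so the inputs they had in mind fall between these two results.

A second difficulty is noise. In \CCVS{} a split costs the same as one wrong edge, and splitting every vertex once is always feasible. If each object takes part in many erroneous comparisons, this uninformative solution can be optimal. To separate overlap from noise, a split must be allowed to cost more than an error.

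We address both difficulties, starting with missing information. Let $\alpha$ be the independence number of the graph of known pairs. Thus $\alpha=1$ for complete inputs, and $\alpha\le n$ always. A small value of $\alpha$ does not require most pairs to be known: if each pair is queried independently with probability $p$, then $\alpha=O(p^{-1}\log n)$ with high probability. We show that, for fixed $\alpha$, the best possible ratio for \CCVS{} is of order $\log\alpha$. The algorithm runs in time $n^{O(\alpha)}$ (Theorem~\ref{thm:log}), and the lower bound assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorem~\ref{thm:hard}).

We then turn to weighted, noisy inputs, in which a split costs $\lambda$ and a violated edge costs its weight. We scale so that blue weights are at most $1$, and measure the lack of information by a number $\beta\in[1,n]$ that comes from the Motzkin--Straus quadratic program (Definition~\ref{def:beta}). It equals $\alpha$ for unit weights and is at most $1/a$ in the model of~\cite{jkmm}. We give two polynomial-time algorithms.
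\begin{itemize}
\item Without splits, that is, for classical weighted \CC, we obtain the ratio $O(\log 2\beta)$ (Theorem~\ref{thm:cc}). Up to constants this recovers the bounds of~\cite{bbc}, \cite{jkmm}, and~\cite{cgw,defi}, and it applies to arbitrary patterns of missing pairs.
\item For every price $0<\lambda<\infty$ we obtain the ratio $O(\beta\log 2\beta)$ (Theorem~\ref{thm:priced}). In particular, noisy overlapping clustering of complete unit-weight inputs has a constant-factor approximation whose ratio does not depend on~$\lambda$.
\end{itemize}
The exponent of $\beta$ in the second result is optimal unless $\mathsf{P}=\mathsf{NP}$ (Proposition~\ref{prop:poly}). Hence, in polynomial time, allowing overlap raises the cost of missing information from at most logarithmic to almost linear. All our algorithms are randomized, with ratios in expectation. We have not optimized constants, and we do not improve the factor $7$ of~\cite{bcdrs} for complete inputs.

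Our proofs use several known ideas. From~\cite{bcdrs} we take the reduction from coloring and the device of putting all split vertices in one common cluster. Theorem~\ref{thm:log} rounds a configuration linear program, as is done for non-overlapping clusters in~\cite{cao}, using exponential clocks~\cite{bns}. Theorem~\ref{thm:cc} uses the random partitions of C\u{a}linescu, Karloff, and Rabani~\cite{ckr}, applied to a net as in~\cite{gkl}. Its new ingredient is a choice of centers for which only $O(\beta)$ lie near any vertex, although the underlying metric need not have bounded growth. The theorem also allows vertex deletions, a variant studied with a deletion budget by Devvrit, Krishnaswamy, and Rajaraman~\cite{dkr}.

\section{Preliminaries}

An \emph{incomplete correlation graph} $G=(V,B,R)$ has $n\ge1$ vertices and disjoint sets $B$ of blue and $R$ of red edges. A pair is \emph{known} if it lies in $B\cup R$. A vertex set is \emph{independent} if it contains no known pair, and $\alpha=\alpha(G)$ is the largest size of an independent set. For $X\subseteq V$, let $N[X]$ consist of $X$ and its blue neighbors, and let $\partial X=N[X]\setminus X$. An \emph{erroneous cycle} is a cycle with exactly one red edge. A partition of a vertex set \emph{violates} the blue edges between its parts and the red edges inside its parts.

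\begin{definition}
A \emph{labeling} $L$ assigns a nonempty finite set $L(v)$ of labels to each vertex. A vertex is \emph{split} if it has at least two labels, and $\spl(L)=\sum_v(|L(v)|-1)$. The labeling \emph{violates} a blue edge $uv$ if $L(u)\cap L(v)=\emptyset$. It violates a red edge $uv$ if $u$ and $v$ are unsplit and have the same label.
\end{definition}

Bentert et al.~\cite{bcdrs} prove that the minimum number of permissive splits that clusters $G$ equals the minimum cost of an overlapping clustering. Their overlapping clusterings are the labelings without violated edges in which no two labels have the same vertex set. The last restriction is immaterial: delete a repeated label, and give a private label to each vertex that thereby becomes unsplit and is not alone in its cluster. We can therefore state their problem as follows.

\problembox{CCVS}{An incomplete correlation graph $G$.}{Find a labeling $L$ that violates no edge and minimizes $\spl(L)$.}

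In the noisy version, edges have positive rational weights. Dividing all costs by the largest blue weight, we assume that \emph{blue weights are at most $1$}. Red weights are unrestricted.

\problembox{Priced CCVS}{An incomplete correlation graph $G$, edge weights $w$, and a price $\lambda\in(0,\infty]$.}{Find a labeling $L$ minimizing $\lambda\spl(L)$ plus the weight of the violated edges.}

The price $\lambda=\infty$ forbids splits and gives weighted \CC. Unit weights and $\lambda=1$ give \CCVS, since one extra label repairs a violated edge without violating any other. We write $\opt$ for the optimum of the problem under discussion.

\begin{definition}\label{def:beta}
Put $\bar w_{uv}=\min\{1,w_{uv}\}$ for known pairs, $\bar w_{uv}=0$ for unknown pairs, and $\bar w_{vv}=1$. For $p\in\mathbb{R}_{\ge0}^V$ let $Q(p)=\sum_{u\in V}\sum_{v\in V}\bar w_{uv}p_up_v$. Then $\beta=\beta(G,w)$ is the least number such that
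\begin{equation}\label{eq:beta}
\Big(\sum_{v}p_v\Big)^2\le\beta\, Q(p)\qquad\text{for all }p\in\mathbb{R}_{\ge0}^V .
\end{equation}
\end{definition}

Since $\sum_vp_v^2\le Q(p)\le(\sum_vp_v)^2$, we have $1\le\beta\le n$. The Motzkin--Straus theorem~\cite{ms} says that $\beta=\alpha$ for unit weights. More generally, let $0<a\le1$, and let $\alpha_a$ be the independence number of the graph formed by the edges of weight at least $a$. The form $Q$ is at least $a$ times the unit-weight form of that graph, so
\begin{equation}\label{eq:alphaa}
\beta\le\alpha_a/a .
\end{equation}
None of our algorithms needs to know $\alpha$ or $\beta$.

All labelings that we construct have the following form, which is modeled on the simple solutions of~\cite{bcdrs}.

\begin{lemma}\label{lem:complete}
Let $S\subseteq V$, let $\PP$ be a partition of $V\setminus S$, and choose $\PP_s\subseteq\PP$ for every $s\in S$. There is a labeling $L$ with $\spl(L)=\sum_{s\in S}(1+|\PP_s|)$ that violates only
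\begin{itemize}
\item the edges of $G-S$ violated by $\PP$, and
\item for each $s\in S$, the blue edges from $s$ to parts outside $\PP_s$.
\end{itemize}
\end{lemma}
\begin{proof}
Label each vertex outside $S$ by its part. Give each $s\in S$ the labels in $\PP_s$, a private label, and a label $\star$ common to all of $S$. Blue edges inside $S$ share $\star$. Red edges meeting $S$ have a split endpoint.
\end{proof}

\section{Missing Information}

This section concerns \CCVS, so there are no weights and no edge may be violated. We first prove the lower bounds and then give the matching algorithm.

\subsection{Hardness of Approximation}

Given a nonempty graph $F$, color its edges red and add one vertex $a$ joined to all others by blue edges. Call the result $G_F$. This is the construction of~\cite{bcdrs}, and it satisfies $\alpha(G_F)=\alpha(F)$.

\begin{lemma}[\cite{bcdrs}]\label{lem:apex}
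The optimum for $G_F$ is $\chi(F)-1$. A feasible labeling $L$ of $G_F$ yields, in polynomial time, a proper coloring of $F$ with at most $\spl(L)+1$ colors.
\end{lemma}
\begin{proof}
Given a coloring, label each vertex of $F$ by its color and give $a$ all colors. Conversely, color each unsplit vertex of $F$ by its label, which belongs to $L(a)$, and give each split vertex of $F$ a color of its own.
\end{proof}

It remains to show that coloring is hard when $\alpha(F)$ is bounded. We use a theorem of Chleb\'ik and Chleb\'ikov\'a~\cite{cc}, based on work of Trevisan~\cite{trevisan}: there is a constant $c$ such that, for all sufficiently large $\Delta$, it is \textsf{NP}-hard to approximate \textsc{Dominating Set} in graphs of maximum degree at most $\Delta$ within $\ln\Delta-c\ln\ln\Delta$. To turn covering by sets into covering by independent sets, we remove short cycles by the usual probabilistic deletion method.

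\begin{theorem}\label{thm:hard}
Let $\alpha_0$ be a sufficiently large constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates \CCVS{} within $\frac15\ln\alpha_0$ on instances with $\alpha\le\alpha_0$.
\end{theorem}
\begin{proof}
Let $J$ be a graph with $N$ vertices, maximum degree at most $\Delta$, and domination number $\tau$. Put
\[
d=\Delta+1,\qquad q=16d,\qquad K=4d^2q^2=1024d^4,\qquad M=8(d^2q)^3 .
\]
Note that $\tau\ge N/d$. We build a random set system. Its \emph{sets} are the pairs in $V(J)\times[M]$, and its \emph{elements} are the pairs in $V(J)\times[qM]$. For every element $(e,i)$ and every $j$ in the closed neighborhood $N_J[e]$, choose $t\in[M]$ independently and uniformly, and put $(e,i)$ in the set $(j,t)$.

For a family $\mathcal Q$ of sets, let $p_j$ be the fraction of the sets $(j,t)$, $t\in[M]$, that belong to $\mathcal Q$, and let
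\[
u(\mathcal Q)=\sum_{e\in V(J)}\ \prod_{j\in N_J[e]}(1-p_j).
\]
The number of elements not covered by $\mathcal Q$ is a sum of independent indicators with mean $qM\,u(\mathcal Q)$. If $u(\mathcal Q)\ge N/(2d)$, this mean is at least $8NM$. By the Chernoff bound, the number is then at most $4NM$ with probability at most $\exp(-NM)$. There are $2^{NM}$ families. Hence, with probability at least $7/8$,
\begin{equation}\label{eq:sound}
\text{every $\mathcal Q$ missing at most $4NM$ elements has $u(\mathcal Q)<N/(2d)$.}
\end{equation}

We now delete some elements. First, delete every element lying in a set with more than $K$ elements. A given element lies in at most $d$ sets, each containing at most $dq$ other elements in expectation. By Markov's inequality, the expected number of deletions is at most $NqM\cdot d^2q/K=NM/4$.

Second, delete one element from every cycle of length $2\ell\in\{4,6\}$ in the incidence graph of the original system. Any two sets on such a cycle share an element, so their first coordinates differ. There are at most $Nd^{2\ell}(qM)^\ell$ choices for the elements of the cycle and the first coordinates of its sets. Each choice gives a cycle with probability $M^{-\ell}$. The expected number of these deletions is thus at most $2N(d^2q)^3=NM/4$.

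With probability at least $7/8$ we delete at most $4NM$ elements in total. Assume that this event and~\eqref{eq:sound} both occur. Let $F$ be the graph on the remaining elements in which two elements are adjacent if they lie in no common set.

Every independent set of $F$ is contained in one set of the system. Indeed, suppose that two of its members $x,y$ lie in a set $X$ and a third member $z$ does not. Let $Y$ contain $x,z$ and let $Y'$ contain $y,z$. We obtain a $4$-cycle if $Y=Y'$, and a $6$-cycle otherwise. In particular, $\alpha(F)\le K$. Moreover $\chi(F)\le\tau M$, because the sets $(j,t)$ with $j$ in a dominating set cover all elements.

A $\rho$-approximate solution for $G_F$ gives a coloring of $F$ with at most $\rho\tau M$ colors, by Lemma~\ref{lem:apex}. This gives a family $\mathcal Q$ of at most $\rho\tau M$ sets that covers all remaining elements. By~\eqref{eq:sound}, $u(\mathcal Q)<\tau/2$. Select each vertex $j$ of $J$ independently with probability $p_j$, and add all vertices that are still undominated. The resulting dominating set has expected size
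\[
|\mathcal Q|/M+u(\mathcal Q)\le(\rho+\tfrac12)\tau ,
\]
and the method of conditional expectations finds one of at most this size.

Finally, choose the largest $\Delta$ with $1024(\Delta+1)^4\le\alpha_0$, so that $\ln\Delta=(\frac14-o(1))\ln\alpha_0$. An algorithm with expected ratio $\frac15\ln\alpha_0$ can be repeated to attain the ratio $\rho=\frac29\ln\alpha_0$ with high probability. For large $\alpha_0$ we have $\rho+\frac12<\ln\Delta-c\ln\ln\Delta$. The cited theorem then gives $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{proof}

If the exponent of the running time may not depend on $\alpha$, a much stronger bound follows from~\cite{bcdrs} by padding.

\begin{proposition}\label{prop:poly}
For all $\varepsilon,\eta\in(0,1)$, it is \textsf{NP}-hard to approximate \CCVS{} within $\alpha^{1-\varepsilon}$, even on instances with $\alpha\le n^{\eta}$.
\end{proposition}
\begin{proof}
Approximating \CCVS{} on $n_0$ vertices within $n_0^{1-\varepsilon}$ is \textsf{NP}-hard~\cite{bcdrs,zuckerman}. Add $\lceil n_0^{1/\eta}\rceil$ vertices, each joined by red edges to all other vertices. This changes neither $\alpha\le n_0$ nor the optimum, and any solution restricts to a solution of the original instance at no greater cost.
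\end{proof}

\subsection{Logarithmic-Factor Approximation}

A \emph{core} is a nonempty vertex set that contains no red edge. The unsplit vertices with a given label form a core, if there are any. We use the bound on $\alpha$ only through the following observation.

\begin{lemma}\label{lem:dom}
Every core $C$ contains an independent set $D$ with $C\subseteq N[D]$. In particular, $|D|\le\alpha$.
\end{lemma}
\begin{proof}
Take a maximal subset of $C$ that contains no blue edge.
\end{proof}

For every independent set $D$, fix a maximal matching $M_D$ among the red edges inside $N[D]$, and let $W_D=N[D]\setminus V(M_D)$. There are $n^{O(\alpha)}$ sets $W_D$, they can be listed in that time, and none contains a red edge. Let $\KK$ be the family of all their nonempty subsets. Consider the linear program
\begin{equation}\label{eq:config}
\min\ \sum_{C\in\KK}|\partial C|\,z_C+\sum_{v}x_v
\quad\text{s.t.}\quad
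x_v+\sum_{C\ni v}z_C=1\ \ (v\in V),\qquad x,z\ge0 .
\end{equation}

\begin{lemma}\label{lem:config}
The value of~\eqref{eq:config} is at most $7\opt$. An optimal solution, listed by its nonzero entries, can be found in time $n^{O(\alpha)}$.
\end{lemma}
\begin{proof}
Let $L$ be an optimal labeling, and partition its unsplit vertices into cores according to their label. If $U$ is the core of the label $\ell$, then every vertex of $\partial U$ is split and has the label $\ell$. Hence
\[
\sum_U|\partial U|\le\sum_{v\text{ split}}|L(v)|\le2\opt .
\]
For each $U$, take $D$ from Lemma~\ref{lem:dom}, so that $U\subseteq N[D]\subseteq U\cup\partial U$. Every edge of $M_D$ has an endpoint in $\partial U$. Therefore $Y=U\cap V(M_D)$ has at most $|\partial U|$ vertices. The set $C=U\setminus Y$ lies in $W_D$, and $\partial C\subseteq\partial U\cup Y$. Put $z_C=1$ if $C$ is nonempty, and put $x_v=1$ for $v\in Y$. This costs at most $3|\partial U|$. Putting also $x_v=1$ for the split vertices gives a feasible solution of value at most $7\opt$.

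The dual has one variable $y_v\le1$ per vertex and the constraints $\sum_{v\in C}y_v\le|\partial C|$ for $C\in\KK$. The function $|\partial C|=|N[C]|-|C|$ is submodular. We can thus separate these constraints by one submodular minimization inside each $W_D$, and the ellipsoid method solves both programs~\cite{gls}.
\end{proof}

Rounding~\eqref{eq:config} as a set cover program would lose a factor of $\log n$. We lose only $\log\alpha$, because a core becomes useless once the at most $\alpha$ vertices that dominate it have been covered.

\begin{theorem}\label{thm:log}
\CCVS{} has a randomized algorithm with running time $n^{O(\alpha)}$ and expected approximation ratio at most $56+42\ln\alpha$.
\end{theorem}
\begin{proof}
Let $(x,z)$ be optimal for~\eqref{eq:config}. Put $V_0=\{v: x_v\le\frac12\}$ and $C^\circ=C\cap V_0$. Also put
\[
b_v=\sum_{C:\,v\in\partial C}z_C\qquad\text{and}\qquad\gamma=2(1+\ln\alpha),
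\]
so that the value of the program is $\sum_v(b_v+x_v)$.

Each core $C$ with $z_C>0$ \emph{arrives} after an independent exponential time of rate $z_C$. Define
\[
K_C=C^\circ\setminus\bigcup_{C'\text{ arrives before }C}N[C'^{\circ}],
\qquad S=V\setminus\bigcup_CK_C .
\]
The sets $K_C$ are disjoint, contain no red edge, and have no blue edges between them. Apply Lemma~\ref{lem:complete} to the nonempty sets $K_C$, letting each $s\in S$ join every $K_C$ in which it has a blue neighbor. No edge is violated, and the cost is
\begin{equation}\label{eq:cost}
\sum_{s\in S}\big(1+|\{C: s\in\partial K_C\}|\big).
\end{equation}

We claim the following. Condition on the history up to time $0$, or up to some arrival, and suppose that $C$ has not yet arrived. Then
\begin{equation}\label{eq:used}
\Pr[K_C\ne\emptyset]\le\gamma z_C .
\end{equation}
We may assume $C^\circ\neq\emptyset$. Let $D\subseteq C^\circ$ be given by Lemma~\ref{lem:dom}. If every vertex of $D$ lies in a core that arrives before $C$, then $K_C=\emptyset$. So $K_C\ne\emptyset$ requires that $C$ is the first core to contain some $d\in D$. Consider a vertex $d\in D$ that lies in no core that has arrived so far. The cores containing it have total rate $1-x_d\ge\frac12$. By memorylessness, the event that $C$ arrives after a further time $t$, and is the first of these cores, has density at most $z_Ce^{-t/2}$. The arrival of $C$ itself has density at most $z_C$. Hence
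\[
\Pr[K_C\neq\emptyset]\le z_C\int_0^\infty\min\{1,\alpha e^{-t/2}\}\,dt=\gamma z_C ,
\]
which proves the claim.

We now bound the expected contribution of a vertex $v$ to~\eqref{eq:cost}. If $v\in\partial K_C$, then $v\in\partial C$ or $v\in C$. By~\eqref{eq:used}, the cores with $v\in\partial C$ contribute at most $\gamma b_v$.

If $v\notin V_0$, the term $1$ and the cores containing $v$ contribute at most $1+\gamma(1-x_v)\le(2+\gamma)x_v$.

If $v\in V_0$, consider the first core $C'$ to arrive with $v\in N[C'^\circ]$. If $v\in C'$, then $v\in K_{C'}$ and $v\notin S$. Otherwise $v\in\partial C'$. The cores of the first kind have total rate at least $\frac12$, and those of the second kind have total rate at most $b_v$. Thus $\Pr[v\in S]\le2b_v$. In the second case, no core containing $v$ has arrived when $C'$ does. Applying~\eqref{eq:used} at that moment, the term $1$ and the cores containing $v$ contribute at most $2b_v(1+\gamma)$.

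The expected cost is therefore at most $(2+3\gamma)\sum_v(b_v+x_v)$. By Lemma~\ref{lem:config}, this is at most $7(8+6\ln\alpha)\opt$.
\end{proof}

\section{Weighted and Noisy Information}

We now study \PCCVS{} in polynomial time. Edges may be violated, so a cluster may contain red edges and Lemma~\ref{lem:dom} no longer applies. We proceed in two stages. The first solves a version in which vertices are deleted instead of split, and it contains our result on classical \CC. The second turns deletions into splits.

\subsection{Clustering without Splits}

A \emph{partial clustering} is a pair $(S,\PP)$, where $S\subseteq V$ and $\PP$ partitions $V\setminus S$. Its cost is $\lambda|S|$ plus the weight of the edges of $G-S$ that $\PP$ violates. For $\lambda=\infty$ we require $S=\emptyset$. Let $\LP$ be the value of the program
\begin{equation}\label{eq:cycle}
\min\ \lambda\sum_vx_v+\sum_ew_ex_e
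\quad\text{s.t.}\quad
\sum_{v\in V(Z)}x_v+\sum_{e\in E(Z)}x_e\ge1,\qquad x\ge0,
\end{equation}
with one constraint for each erroneous cycle $Z$. For $\lambda=\infty$, all $x_v$ are fixed to $0$. The program can be solved in polynomial time, using shortest paths for separation.

Every erroneous cycle meets $S$ or contains a violated edge, so $\LP$ is at most the cost of any partial clustering. A labeling gives a partial clustering of no greater cost, obtained by deleting its split vertices. Hence $\LP\le\opt$.

\begin{theorem}\label{thm:cc}
For every $\lambda\in(0,\infty]$, a randomized polynomial-time algorithm finds a partial clustering of expected cost at most $(208+8\ln2\beta)\,\LP$. In particular, weighted \CC{} has an $O(\log2\beta)$-approximation.
\end{theorem}

We describe the algorithm in three steps. Fix an optimal solution $x$ of~\eqref{eq:cycle} and let $\delta=1/40$.

\paragraph{Paying for long vertices and edges.}
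Let $S_1=\{v:x_v\ge\delta\}$, and let $E_1$ be the set of edges $e$ of $G-S_1$ with $x_e\ge\delta$. Then
\begin{equation}\label{eq:paid}
\lambda|S_1|+w(E_1)\le40\,\LP .
\end{equation}
Let $H$ be the graph on $V\setminus S_1$ formed by the blue edges outside $E_1$. The \emph{length} of a walk in $H$ is the sum of $x$ over its vertices, including both ends, and its edges. Every vertex and edge of $H$ has length less than $\delta$. The constraints of~\eqref{eq:cycle} imply that
\begin{equation}\label{eq:red}
\text{a red edge whose ends are joined by a walk of length $\le1-\delta$ is in $E_1$.}
\end{equation}

\paragraph{Choosing pivots.}
Partition $V(H)$ into \emph{cells} as follows. Pick a vertex of maximum degree, ignoring weights, in what remains of $H$. Its closed neighborhood in the remaining graph is the next cell, and the vertex is the \emph{center} of this cell. Remove the cell and repeat.

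Call a cell $Z$ \emph{noisy} if the edges of $E_1$ that meet $Z$ have total weight at least $|Z|^2/2$, and \emph{quiet} otherwise.

\begin{lemma}\label{lem:noisy}
The edges of $H$ with both ends in noisy cells have total weight at most $4w(E_1)$.
\end{lemma}
\begin{proof}
Charge each such edge to the first cell that takes one of its ends. When a cell $Z$ is formed, every remaining degree is less than $|Z|$. Since blue weights are at most $1$, the cell is charged at most $|Z|^2$. Each edge of $E_1$ meets at most two cells, so the sum of $|Z|^2$ over the noisy cells is at most $4w(E_1)$.
\end{proof}

Choose a maximal family of quiet cells with no edge of $H$ between any two of them, and call their centers \emph{pivots}. For a pivot $c$ and a vertex $v$ of $H$, let $D_c(v)$ be the minimum length of a walk from $c$ to $v$, or $\infty$ if there is none. Let $d_c(v)=D_c(v)-x_v$.

By maximality, every vertex $v$ in a quiet cell is joined to some pivot $c$ by a walk with at most four edges. For this pivot,
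\begin{equation}\label{eq:near}
D_c(v)<9\delta<\tfrac14 .
\end{equation}
The next lemma is the only place in this subsection where $\beta$ is used.

\begin{lemma}\label{lem:few}
Let $u,v$ be equal or adjacent vertices of $H$. At most $2\beta$ pivots $c$ satisfy $\min\{d_c(u),d_c(v)\}\le\frac38$.
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_m$ be the cells of these pivots, in nondecreasing order of size. Vertices in two different cells are joined, through the two pivots and through $u$ or $v$, by a walk of length at most
\[
2\delta+\tfrac38+3\delta+\tfrac38+2\delta\le1-\delta .
\]
By~\eqref{eq:red}, every red edge between different cells is in $E_1$. So is every blue edge between them, since it is not an edge of $H$.

Let $p$ be $1/|Z_i|$ on each $Z_i$ and $0$ elsewhere, so that $\sum_yp_y=m$. The pairs inside one cell contribute at most $1$ to $Q(p)$. Let $w(Z_i,Z_j)$ denote the total weight of the edges between two cells. As the cells are quiet,
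\[
Q(p)\le m+2\sum_{i<j}\frac{w(Z_i,Z_j)}{|Z_i||Z_j|}
\le m+2\sum_i\frac{1}{|Z_i|^2}\sum_{j>i}w(Z_i,Z_j)\le2m .
\]
Now~\eqref{eq:beta} gives $m^2\le2\beta m$.
\end{proof}

\paragraph{Growing the clusters.}
Choose $r$ uniformly from $[\frac14,\frac38]$ and, independently, a uniformly random order of the pivots. A pivot $c$ \emph{reaches} $v$ if $d_c(v)\le r$. For each vertex $v$ of $H$, consider the first pivot $c$ that reaches it.
\begin{itemize}
\item If $D_c(v)\le r$, put $v$ in the part $P_c$.
\item If $D_c(v)>r$, delete $v$.
\item If no pivot reaches $v$, make $\{v\}$ a part.
\end{itemize}
The set $S$ consists of $S_1$ and the deleted vertices. No vertex with $x_v=0$ is deleted, so $S=\emptyset$ when $\lambda=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Two vertices in $P_c$ are joined by a walk of length at most $\frac34$. Hence every violated red edge is in $E_1$, by~\eqref{eq:red}. If neither end of an edge of $H$ is reached, then both ends lie in noisy cells, by~\eqref{eq:near}. By~\eqref{eq:paid} and Lemma~\ref{lem:noisy}, the set $S_1$, the edges of $E_1$, and these unreached edges cost at most $200\,\LP$ in total.

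Let $h=\sum_{1\le i\le2\beta}1/i\le1+\ln2\beta$. Consider an edge $uv$ of $H$. List the pivots of Lemma~\ref{lem:few} as $c_1,c_2,\dots$ in nondecreasing order of $\min\{d_c(u),d_c(v)\}$. No other pivot can reach $u$ or $v$.

Suppose that $uv$ is violated and that $c=c_i$ is the first pivot in the random order to reach one of its ends. Name the ends so that $d_c(u)\le d_c(v)$. Neither end is deleted, so $u\in P_c$ and $c$ does not reach $v$. Thus
\[
D_c(u)\le r<d_c(v)\le D_c(u)+x_{uv} .
\]
This has probability at most $8x_{uv}$. Moreover, each of $c_1,\dots,c_{i-1}$ also reaches an end of the edge, so $c_i$ must precede all of them. This has probability $1/i$, independently of $r$. Summing over $i$, the edge is reached and violated with probability at most $8hx_{uv}$.

For a vertex $v$, list the pivots in the same way, taking $u=v$. If $c_i$ deletes $v$, then $r$ lies in the interval $[d_{c_i}(v),D_{c_i}(v))$ of length $x_v$, and $c_i$ precedes $c_1,\dots,c_{i-1}$. So $v$ is deleted with probability at most $8hx_v$. The total expected cost is at most $(200+8h)\,\LP$.
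\end{proof}

\subsection{Splitting at an Arbitrary Price}

Splitting a vertex can cost much more than deleting it, because it may have blue neighbors in many parts. Sometimes it is cheaper to split those neighbors too. We show that the best set of additional vertices can be computed exactly, and that some choice loses only a factor of $O(\beta)$.

\begin{lemma}\label{lem:convert}
Let $0<\lambda<\infty$. Given a partial clustering of cost $A$, one can compute in polynomial time a labeling of cost at most $5\beta A+11\beta\opt$.
\end{lemma}
\begin{proof}
Let $(S_0,\PP)$ be the partial clustering. While some vertex outside $S_0$ meets violated edges of $G-S_0$ of total weight more than $\lambda$, move it to $S_0$. This does not increase the cost. Afterwards,
\begin{equation}\label{eq:clean}
\text{each $v\notin S_0$ meets edges violated by $\PP$ of total weight at most $\lambda$.}
\end{equation}

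Write $b(s,X)$ for the total weight of the blue edges from $s$ to $X$. For $S\supseteq S_0$ define
\[
f(S)=\sum_{s\in S}\Big(\lambda+\sum_{P\in\PP}\min\{\lambda,\ b(s,P\setminus S)\}\Big).
\]
Apply Lemma~\ref{lem:complete} to $S$ and the nonempty sets $P\setminus S$, letting $s$ join $P\setminus S$ if $b(s,P\setminus S)>\lambda$. The resulting labeling costs at most $f(S)+A$.

The function $f$ is submodular. To see this, fix $s$ and $P$. The function $g(S)=\min\{\lambda,b(s,P\setminus S)\}$ is nonincreasing and submodular, and it does not depend on whether $s\in S$. Consider the term $\mathbf 1[s\in S]\,g(S)$. The marginal value of $s$ is $g(S)$, which is nonincreasing in $S$. The marginal value of any other vertex is $\mathbf 1[s\in S]$ times a nonpositive, nonincreasing function of $S$, so it is nonincreasing too. We can therefore minimize $f$ over all $S\supseteq S_0$ in polynomial time~\cite{gls}. It remains to exhibit a set $S$ with $f(S)\le4\beta A+11\beta\opt$.

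Let $L$ be an optimal labeling with $\spl(L)=k$ and violated weight $E$, so that $\opt=\lambda k+E$. Let $S^*$ consist of the vertices that are split in $L$, or that meet edges violated by $L$ of total weight more than $\lambda$. Then $\lambda|S^*|\le\lambda k+2E$. For $S=S_0\cup S^*$ we get
\[
\lambda|S|\le A+2\opt .
\]

Fix $s\in S$ and a label $\ell\in L(s)$, and let $U$ be the set of vertices outside $S$ with label $\ell$. Put $\mu_P=\min\{\lambda,b(s,P\cap U)\}$ and $\mu=\sum_P\mu_P$. We claim that
\begin{equation}\label{eq:mu}
\mu\le3\beta\lambda .
\end{equation}
For each $P$, choose $t_P\in[0,1]$ with $t_P\,b(s,P\cap U)=\mu_P$. Let $p_v=t_P\,b(s,\{v\})$ for $v\in P\cap U$, and $p_v=0$ outside $U$. Then $0\le p_v\le1$ and $\sum_vp_v=\mu$.

The pairs that lie in a common part contribute at most $\sum_P\mu_P^2\le\lambda\mu$ to $Q(p)$. An edge inside $U$ that joins different parts is violated by $\PP$ if it is blue, and by $L$ if it is red. By~\eqref{eq:clean} and the definition of $S^*$, such edges have total weight at most $2\lambda$ at each vertex of $U$. Since $p\le1$, they contribute at most $2\lambda\mu$ to $Q(p)$. Now~\eqref{eq:beta} gives $\mu^2\le3\beta\lambda\mu$, which proves~\eqref{eq:mu}.

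A blue edge from $s$ to $V\setminus S$ either ends in one of the $|L(s)|$ sets $U$ or is violated by $L$. Let $E_s$ be the weight of the edges of the second kind, so that $\sum_{s\in S}E_s\le E$. The function $\min\{\lambda,\cdot\}$ is subadditive, and thus
\[
\sum_P\min\{\lambda,b(s,P\setminus S)\}\le3\beta\lambda|L(s)|+E_s .
\]
Since $\sum_{s\in S}|L(s)|=|S|+k$ and $\beta\ge1$, we conclude that
\[
f(S)\le(3\beta+1)\lambda|S|+3\beta\lambda k+E\le4\beta(A+2\opt)+3\beta\opt .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:priced}
\PCCVS{} with $0<\lambda<\infty$ has a randomized polynomial-time algorithm with expected ratio $O(\beta\log2\beta)$. The price is part of the input, and the hidden constant is absolute.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:convert} to the output of Theorem~\ref{thm:cc}, and use $\LP\le\opt$.
\end{proof}

By Proposition~\ref{prop:poly}, the ratio cannot be improved to $\beta^{1-\varepsilon}$ in polynomial time, even for unit weights and $\lambda=1$. This assumes $\mathsf{P}\ne\mathsf{NP}$ for deterministic algorithms and $\mathsf{NP}\not\subseteq\mathsf{BPP}$ for randomized ones. We finish with three consequences. First, overlap and noise can be given separate budgets.

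\begin{corollary}
Suppose that we are given $k,E>0$ such that some labeling has at most $k$ splits and violated weight at most $E$. In randomized polynomial time one can find a labeling with, in expectation, $O(\beta\log2\beta)\,k$ splits and violated weight $O(\beta\log2\beta)\,E$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:priced} with $\lambda=E/k$, for which $\opt\le2E$.
\end{proof}

Second, the unknown pairs of an instance form a graph, and learning a pair or discarding an object replaces this graph by a subgraph. Every nontrivial restriction that is preserved by these two operations gives a constant ratio.

\begin{corollary}
Let $\mathcal Z$ be a graph class that is closed under subgraphs and does not contain all graphs. On unit-weight instances whose unknown pairs form a graph in $\mathcal Z$, \PCCVS{} has a randomized polynomial-time approximation whose expected ratio depends only on $\mathcal Z$.
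\end{corollary}
\begin{proof}
The class excludes some complete graph, so $\beta=\alpha$ is bounded. Use Theorem~\ref{thm:priced}, or Theorem~\ref{thm:cc} if $\lambda=\infty$.
\end{proof}

Third, the results cover inputs obtained by querying random pairs.

\begin{corollary}
Let each pair be known independently with probability $p$ and have unit weight. With high probability, the following expected ratios hold for \emph{every} coloring of the known pairs, relative to the optimum of the resulting instance:
\begin{itemize}
\item $O(\log(1/p)+\log\log n)$ for \CC, in polynomial time;
\item for constant $p$, $O(\log n\log\log n)$ for \PCCVS{} in polynomial time, and $O(\log\log n)$ for \CCVS{} in time $n^{O(\log n)}$.
\end{itemize}
\end{corollary}
\begin{proof}
The probability that $\alpha\ge t$ is at most $n^t(1-p)^{\binom t2}$, so $\alpha=O(p^{-1}\log n)$ with high probability. Apply Theorems~\ref{thm:cc}, \ref{thm:priced}, and~\ref{thm:log}.
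\end{proof}

\section{Conclusion}

The gap that Bentert et al.\ found between complete and incomplete inputs is governed by the largest set of objects about which nothing is known. For fixed large $\alpha$, the best ratio for \CCVS{} is $\Theta(\log\alpha)$. If the exponent of the running time may not depend on $\alpha$, the best exponent of $\alpha$ in the ratio is $1$. Both statements assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The weighted analogue $\beta$ of this parameter gives guarantees for noisy inputs at every splitting price, and an $O(\log2\beta)$-approximation for \CC{} itself.

Several questions remain. Our logarithmic ratio with splits covers only \CCVS, and we do not know whether \PCCVS{} admits the ratio $O(\log2\beta)$ in polynomial time for fixed $\beta$. Without splits we prove no matching hardness result, although a ratio $o(\log\beta)$ would improve on $O(\log n)$ for \textsc{Multicut}. Finally, complete bipartite inputs have large $\beta$ but admit constant ratios for \CC~\cite{cmsy}. It would be interesting to find a parameter that explains this case as well.

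\begin{thebibliography}{99}\small

\bibitem{abu} F.~N. Abu-Khzam, J.~Egan, S.~Gaspers, A.~Shaw, and P.~Shaw. Cluster editing with vertex splitting. In \emph{Proc. ISCO}, 2018.

\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56, 2004.

\bibitem{bcdrs} M.~Bentert, A.~Crane, P.~G. Drange, F.~Reidl, and B.~D. Sullivan. Correlation clustering with vertex splitting. In \emph{Proc. SWAT}, LIPIcs 294, 8:1--8:17, 2024. arXiv:2402.10335.

\bibitem{bns} N.~Buchbinder, J.~Naor, and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{Proc. STOC}, 2013.

\bibitem{ckr} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing}, 34(2), 2005.

\bibitem{cao} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster LP for correlation clustering. In \emph{Proc. STOC}, 2024. arXiv:2404.17509.

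\bibitem{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem{cmsy} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. In \emph{Proc. STOC}, 2015.

\bibitem{cc} M.~Chleb\'ik and J.~Chleb\'ikov\'a. Approximation hardness of dominating set problems in bounded degree graphs. \emph{Information and Computation}, 206(11), 2008.

\bibitem{defi} E.~D. Demaine, D.~Emanuel, A.~Fiat, and N.~Immorlica. Correlation clustering in general weighted graphs. \emph{Theoretical Computer Science}, 361, 2006.

\bibitem{dkr} Devvrit, R.~Krishnaswamy, and N.~Rajaraman. Robust correlation clustering. In \emph{Proc. APPROX/RANDOM}, 2019.

\bibitem{gs} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

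\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{gkl} A.~Gupta, R.~Krauthgamer, and J.~R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In \emph{Proc. FOCS}, 2003.

\bibitem{jkmm} J.~Jafarov, S.~Kalhan, K.~Makarychev, and Y.~Makarychev. Correlation clustering with asymmetric classification errors. In \emph{Proc. ICML}, 2020. arXiv:2108.05696.

\bibitem{ms} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem{trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{Proc. STOC}, 2001.

\bibitem{zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.

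\end{thebibliography}
\end{document}
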